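\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\var}{\mathsf{v}}
\newcommand{\tks}{t_{\mathrm{KS}}}
\newcommand{\ud}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\emph{Step #1.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Stable critical points and piecewise analyticity of the mutual information in generic degree-balanced sparse block models}
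\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic block model with $q$ communities and bounded average degree~$t$. We assume that the connectivity matrix is positive and invertible, and that all communities have the same expected degree. The limit mutual information is described by a fixed point of the density evolution map. Under an irreducibility assumption, we show that above the recovery threshold this fixed point is stable and depends analytically on $t$, as does the mutual information, outside a bounded set of degrees that can accumulate only at the Kesten--Stigum threshold. This set of phase transitions is finite for almost every such model, and for the symmetric model with $q\neq 4$ communities. For two symmetric communities, it consists of the Kesten--Stigum threshold alone. The main step is a Fourier decay estimate for the law of the messages, which reduces the fixed point equation locally to finitely many analytic equations.
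\end{abstract}

\section{Introduction}

\subsection{Informal summary of the main results}

We fix an integer $q\geq 2$, a probability vector $\pi$ on $\{1,\ldots,q\}$ with positive entries, and a symmetric $q\times q$ matrix $\kappa$. Throughout the paper, we assume that
\begin{equation}\label{e.standing}
\kappa \text{ is invertible}, \qquad \kappa_{ab}>0 \ \text{ for all } a,b, \qquad \sum_b\kappa_{ab}\pi_b=1 \ \text{ for all } a.
\end{equation}
Each of $N$ vertices receives an independent label $\sigma_i$ with law $\pi$. Given the labels, each pair $\{i,j\}$ is joined independently by a Poisson number of edges with mean $t\kappa_{\sigma_i\sigma_j}/N$. We call the resulting graph $\mathbf{G}_N$. The last condition in \eqref{e.standing} says that every community has asymptotic mean degree $t$, so that degrees carry no information. We are interested in the mutual information $I(\mathbf G_N;\sigma)$ and in the posterior law of the labels. Using Bernoulli instead of Poisson edges would change a bounded number of edges on average, and the mutual information by $O(\log N)$.

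The cavity method \cite{DKMZ,RSZ} describes this problem through a map $\Gamma_t$ on probability measures, known as density evolution. It predicts that the law of the posterior of one label converges to a stable fixed point $\nu_t$ of $\Gamma_t$, which moves analytically with $t$ except at a few phase transitions. For two communities, Dominguez and Mourrat \cite{DM} proved that the limit mutual information, if it exists, is the value of an explicit functional at some fixed point. They also identified this fixed point with the law of the posterior at points of differentiability, which they showed to be dense. Their representation leads to the questions studied here. Is the relevant fixed point stable? How regular is its dependence on $t$? How many phase transitions are there?

A variational formula does not answer these questions. The limit mutual information is concave in $t$, so it has at most countably many kinks, but these could a priori be dense, and concavity says nothing about singularities of higher order. The fixed points live in an infinite-dimensional space, and they are not explicit. In the dense rank-one problem, by contrast, the formula of \cite{LM} reduces the phase diagram to a scalar equation.

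We prove the predicted picture for models satisfying an irreducibility condition, which we call primitivity. Above the recovery threshold, and outside a bounded set $\Sigma$ that can accumulate only at the Kesten--Stigum threshold, the fixed point $\nu_t$ is stable and analytic in $t$ for the total variation norm. The mutual information and the optimal accuracy of recovery are therefore analytic as well. The set $\Sigma$ is finite for almost every model, and for the symmetric model with $q\neq4$ communities. We also describe the possible singularities. In particular, above the recovery threshold, the limit mutual information of a primitive model is analytic wherever it is twice differentiable.

Earlier rigorous work on non-trivial fixed points has mostly concerned uniqueness. Contraction estimates are available at large signal-to-noise ratio \cite{MNS}. Yu and Polyanskiy \cite{YP} proved that the non-trivial fixed point is unique for two symmetric communities, and Gu and Polyanskiy \cite{GP} found regimes of uniqueness and of non-uniqueness for more communities. Another line of work studies whether the first transition occurs at the Kesten--Stigum threshold \cite{Sly,MSS,OAI}. The non-rigorous analysis of \cite{RSZ} indicates that further transitions do occur in some models. We are not aware of an earlier result showing that the transitions are isolated, or giving analyticity in the whole recovery phase, even for two symmetric communities.

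The main difficulty is the choice of a norm. The map $\Gamma_t$ is analytic for the total variation norm, but the obvious bound on its derivative is $t>1$, and no compactness is apparent. Against analytic test functions the derivative is compact, but the estimates that make $\Gamma_t$ analytic are lost. We keep the total variation norm, and prove that the relevant fixed points are absolutely continuous apart from one atom. The derivative is then a strict contraction plus a compact operator, and the fixed point equation reduces locally to a finite-dimensional analytic one.

Absolute continuity is well understood for linear recursions on branching processes \cite{Liu}. It is more delicate for non-linear ones; see for instance the question on the conductance of Galton--Watson trees in \cite{LPP}. Fourier decay for measures defined by non-linear maps is often obtained from sum-product estimates \cite{BD}. Our argument uses branching instead: we find many subtrees whose contributions to the phase are of order one and nearly additive.

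Our results have several limitations. When the expected degrees differ, the messages contain a shift that depends on $t$, and $\Gamma_t$ is no longer analytic in total variation. The model of \cite{DM} is therefore covered only when its two communities have equal size. We prove analyticity in $t$, not in $\kappa$. Stability refers to density evolution, not to iterations on a finite graph. Finally, in degenerate cases such as four symmetric communities, we do not exclude that transitions accumulate at the Kesten--Stigum threshold.

\subsection{Precise statement of the main results}

For $u,w\in\R^q$, we write $uw$ for the coordinatewise product, $\langle u,w\rangle:=\sum_a\pi_au_aw_a$ and $|u|^2:=\langle u,u\rangle$. The matrix $P_{ab}:=\kappa_{ab}\pi_b$ is stochastic and self-adjoint for this scalar product. We denote by $\lambda\in(0,1)$ the largest modulus of its eigenvalues on $\1^\perp$. The Kesten--Stigum threshold is $\tks:=\lambda^{-2}$.

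We encode the posterior law of a label by its density with respect to $\pi$, which is a point of
\[
S:=\big\{\ell\in\R_{\geq0}^q\mid\langle\ell,\1\rangle=1\big\}.
\]
The law of such a posterior belongs to the set $\M$ of probability measures on $S$ with mean $\1$. We write $\delta$ for the Dirac mass at $\1$, and call it the trivial measure. We write $\nu\preceq\nu'$ if $\nu(\phi)\leq\nu'(\phi)$ for every continuous convex $\phi$, where $\nu(\phi):=\int\phi\ud\nu$. We denote by $\X$ the Banach space of finite signed measures $\eta$ on $S$ with $\int\ell\ud\eta=0$, with the total variation norm.

Functions on $S$ are always extended to $\R^q_{\geq0}$ so as to be homogeneous of degree one. With this convention, we define for signed measures
\[
(\eta*\eta')(\phi):=\iint\phi(\ell\ell')\ud\eta(\ell)\ud\eta'(\ell')
\qquad\text{and}\qquad
(P\eta)(\phi):=\int\phi(P\ell)\ud\eta(\ell).
\]
The product $*$ has unit $\delta$. It describes the combination of conditionally independent observations. Taking exponentials for this product, we define
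\begin{equation}\label{e.Gamma}
\Gamma_t(\nu):=\exp\big(t(P\nu-\delta)\big)=e^{-t}\sum_{n\geq0}\frac{t^n}{n!}(P\nu)^{*n}.
\end{equation}
Let $\M_+$ be the set of non-negative multiples of elements of $\M$, and let $g(z):=z\log z-z+1$. For $\mu\in\M_+$, we set
\[
B(\eta,\eta'):=\iint g\big(\langle\ell,P\ell'\rangle\big)\ud\eta(\ell)\ud\eta'(\ell'),
\qquad
\psi(\mu):=e^{-\mu(S)}\sum_{n\geq0}\frac1{n!}\int z_n\log z_n\ud\mu^{\otimes n},
\]
where $z_n:=\langle(P\ell_1)\cdots(P\ell_n),\1\rangle$. The counterpart of the functional in \cite{DM} is
\[
\Par_{t,\mu}(\nu):=\psi(\mu+t\nu)-\frac t2B(\nu,\nu).
\]
A \emph{symmetry} of the model is a permutation of the labels that preserves $\pi$ and $\kappa$. A measure on $S$ is \emph{symmetric} if it is invariant under all symmetries.

The following proposition identifies the fixed point that we study, and serves as an input to our main results. Variational formulas for the limit are known under convexity assumptions \cite{CKPZ,DM0}. Since we need a statement without such assumptions, we include a proof.

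\begin{proposition}\label{p.limit}
Assume \eqref{e.standing}. For every $t\geq0$,
\[
\lim_{N\to\infty}\frac1NI(\mathbf G_N;\sigma)=\frac t2\sum_{a,b}\pi_a\pi_b\,g(\kappa_{ab})-f(t),
\qquad
f(t):=\max_{\nu\in\M,\ \Gamma_t(\nu)=\nu}\Par_{t,0}(\nu).
\]
Reveal each label independently with probability $1-e^{-\theta}$. There is a maximizer $\nu_t$ such that the weak limit points, as $N\to\infty$, of the law of the posterior of $\sigma_1$ converge to $\nu_t$ as $\theta\downarrow0$. The measures $\nu_t$ are symmetric, the map $t\mapsto\nu_t$ is non-decreasing and weakly right-continuous, and
\begin{equation}\label{e.fprime}
f(t)=\frac12\int_0^tB(\nu_s,\nu_s)\ud s.
\end{equation}
Moreover, the recovery threshold $t_c:=\inf\{t\mid\nu_t\neq\delta\}$ is at most $\tks$.
\end{proposition}

To state our assumptions, we introduce the space $V:=\R^q/\R\1$ of log-likelihoods, and the map
\[
\Phi:V\to V,\qquad\Phi(h):=\log(Pe^h),
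\]
where $\log$ and $\exp$ act coordinatewise. The model is \emph{primitive} if $\{0\}$ and $V$ are the only linear subspaces $H\subset V$ that are invariant under all symmetries and satisfy $\Phi(H)\subset H$.

Let $E$ be the span of the eigenvectors of $P$ with eigenvalue $\pm\lambda$, let $(e_i)$ be an orthonormal basis of $E$, and set
\[
\gamma:=\frac1{\dim E}\sum_{i,j,k}\langle e_ie_j,e_k\rangle^2.
\]
The model is \emph{non-degenerate} if the symmetries act irreducibly on $E$, as they do when $\dim E=1$, and if $\gamma\neq2$. Finally, a fixed point $\nu$ of $\Gamma_t$ is \emph{stable} if the derivative of $\Gamma_t$ at $\nu$ has spectral radius less than one on $\X$. The iterates of $\Gamma_t$ then converge to $\nu$ exponentially fast from every element of $\M$ that is close enough in total variation.

\begin{theorem}\label{t.main}
Assume \eqref{e.standing}, and suppose that the model is primitive. Let $\Sigma$ be the set of $t>0$ at which $f$ is not real-analytic.
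\begin{enumerate}
\item The set $\Sigma$ is bounded, and its only possible accumulation point is $\tks$. It is finite if the model is non-degenerate, or if $t_c<\tks$.
\item Outside $\Sigma$, the map $t\mapsto\nu_t$ is real-analytic in total variation. The fixed point $\nu_t$ is stable for every $t>t_c$ outside $\Sigma$.
\item Every $t\in\Sigma$ is of one of the following kinds:
\begin{enumerate}
\item $f'$ has a jump at $t$;
\item $t>t_c$, $f$ is differentiable at $t$, and $(f'(s)-f'(t))/(s-t)\to+\infty$ as $s\downarrow t$;
\item $t=t_c=\tks$ and $\nu_t=\delta$.
\end{enumerate}
In the first two cases, on each side of $t$, $f(s)$ and $\nu_s$ are convergent power series in $|s-t|^{1/k}$ for some integer $k\geq1$.
\end{enumerate}
\end{theorem}

The second statement shows that $\nu_t(\phi)$ is analytic outside $\Sigma$ for every bounded measurable $\phi$. The choice $\phi(\ell)=\max_a\pi_a\ell_a$ gives the optimal accuracy of recovery, when a vanishing fraction of the labels is revealed.

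The assumptions hold in the following cases. By the symmetric model, we mean that $\pi$ is uniform and that $\kappa_{ab}$ depends only on whether $a=b$.

\begin{proposition}\label{p.examples}
Among the models satisfying \eqref{e.standing}:
\begin{enumerate}
\item every model with $q=2$ is primitive, and it is non-degenerate unless $\pi_1\pi_2=1/6$;
\item the symmetric model is primitive, and it is non-degenerate unless $q=4$;
\item for every $q\geq3$ and every $\pi$, Lebesgue-almost every $\kappa$ is primitive and non-degenerate.
\end{enumerate}
\end{proposition}

For two symmetric communities, we determine the phase diagram completely.

\begin{theorem}\label{t.two}
Assume \eqref{e.standing}, with $q=2$ and $\pi$ uniform. Then $\Sigma=\{\tks\}$, and $\nu_t$ is stable for every $t>\tks$.
\end{theorem}

These results rest on the following description of the fixed points. We write $\omega(t)$ for the survival probability of a branching process with $\operatorname{Poi}(t)$ offspring.

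\begin{theorem}\label{t.ac}
Assume \eqref{e.standing}, and suppose that the model is primitive. Let $\nu\in\M$ be a non-trivial symmetric fixed point of $\Gamma_t$. Then $\nu-(1-\omega(t))\delta$ is a non-negative measure that is absolutely continuous on $S$. Moreover, if $t_n\to t$ and if fixed points $\nu_n\in\M$ of $\Gamma_{t_n}$ converge weakly to $\nu$, then they converge in total variation.
\end{theorem}

\subsection{Organization of the paper}

Section~\ref{s.map} introduces a compact operator that governs the linearization of $\Gamma_t$. Section~\ref{s.regularity} contains the Fourier estimate and the proof of Theorem~\ref{t.ac}. In Section~\ref{s.branches}, we prove stability and analyticity along any monotone family of symmetric fixed points. Section~\ref{s.KS} analyzes the Kesten--Stigum threshold and proves Theorems~\ref{t.main} and~\ref{t.two} and Proposition~\ref{p.examples}. Proposition~\ref{p.limit} is proved in Section~\ref{s.cavity}, which relies only on Section~\ref{s.map}.

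\section{The fixed point map and its linearization}
\label{s.map}

In this section we record the algebraic properties of $\Gamma_t$, attach a spectral radius to each element of $\M$, and explain how primitivity is used.

\subsection{Algebra and order}

The norm $\|\eta\|:=\max_a\int\ell_a\ud|\eta|$ is equivalent to the total variation norm. It makes the signed measures on $S$ a commutative Banach algebra under $*$, and $\|P\eta\|\leq\|\eta\|$. The maps $\eta\mapsto\int\ell_a\ud\eta$ are multiplicative. It follows that $(t,\nu)\mapsto\Gamma_t(\nu)$ is analytic from $\R\times(\delta+\X)$ to $\delta+\X$. It also maps $\R_{\geq0}\times\M$ to $\M$, continuously for the weak topology. At a fixed point $\nu$, the derivative of $\Gamma_t$ is
\begin{equation}\label{e.L}
L\eta:=t\,\nu*P\eta.
\end{equation}
For $\nu,\nu'\in\M$, we have
\begin{equation}\label{e.secant}
\Gamma_t(\nu)-\Gamma_t(\nu')=t\,K_{\nu,\nu'}*P(\nu-\nu'),
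\qquad K_{\nu,\nu'}:=\int_0^1\Gamma_t\big(u\nu+(1-u)\nu'\big)\ud u\in\M.
\end{equation}

The homogeneous extension of a convex function is convex, so $*$ and $P$ preserve the order on $\M$. The least element of $\M$ is $\delta$. The greatest, which we denote by $\top$, is carried by the vertices of $S$. In particular, $\Gamma_t(\nu)$ is non-decreasing in $t$ and in $\nu$. We set
\[
\var(\nu):=\int|\ell-\1|^2\ud\nu(\ell).
\]
By Strassen's theorem, if $\nu\preceq\nu'$, then there are $\ell\sim\nu$ and $\ell'\sim\nu'$ with $\E[\ell'\mid\ell]=\ell$. In this case $\E|\ell'-\ell|^2=\var(\nu')-\var(\nu)$. Hence $\var$ is strictly increasing, and monotone families in $\M$ have one-sided weak limits.

\subsection{A compact operator}

We use transfer operators acting on holomorphic functions, a standard tool for products of positive matrices; see \cite{Ruelle,Peres} for analyticity results in that setting. The complex cone below is that of Rugh \cite{Rugh}. Let
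\[
\mathcal C:=\Big\{z\in\mathbb C^q\mid\sum_a\pi_az_a=1,\ \operatorname{Re}(z_a\bar z_b)\geq0\text{ for all }a,b\Big\}.
\]
This set contains $S$. It is compact, since $\sum_a\pi_a^2|z_a|^2\leq1$ on it, and it is star-shaped about $\1$. Expanding the product shows that
\[
\operatorname{Re}\big((Pz)_a\overline{(Pz)_b}\big)\geq c>0
\]
on $\mathcal C$. We fix a small open $\epsilon$-neighborhood $U$ of $\mathcal C$ in the hyperplane $\{\sum_a\pi_az_a=1\}$ on which such a bound still holds. For $k\in S$ and $z\in U$, the number $w:=\sum_a\pi_ak_a(Pz)_a$ is then bounded away from zero, and $k(Pz)/w\in\mathcal C$.

Let $\HH$ be the Banach space of bounded holomorphic functions on $U$, modulo affine functions. For $k\in S$ and $K\in\M$, we define operators on $\HH$ by
\[
T_k\phi(z):=w\,\phi\big(k(Pz)/w\big)\qquad\text{and}\qquad T_K:=\int T_k\ud K(k),
\]
and we denote by $\Lambda(K)$ the spectral radius of $T_K$. Every non-zero $\eta\in\X$ defines a non-zero continuous functional on $\HH$, and
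\begin{equation}\label{e.dual}
(K*P\eta)(\phi)=\eta(T_K\phi).
\end{equation}

\begin{lemma}\label{l.transfer}
The operators $T_k$ are compact and depend smoothly on $k\in S$. Moreover, the following holds.
\begin{enumerate}
\item The maps $K\mapsto T_K$ and $K\mapsto\Lambda(K)$ are continuous for the weak topology on $\M$, and $\Lambda(K)\leq C\sum_{a\neq b}\int\sqrt{k_ak_b}\ud K(k)$.
\item If $\Lambda(K)>0$, then $T_K\phi=\Lambda(K)\phi$ for some non-zero $\phi\in\HH$ that is real and convex on $S$. For every $\nu\in\M$ whose support spans $\R^q$, we have $(\nu-\delta)(\phi)>0$.
\item We have $\Lambda(\delta)=\lambda^2$.
\item If $\nu\neq\nu'$ are fixed points of $\Gamma_t$ in $\M$, then $t\Lambda(K_{\nu,\nu'})\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $T_k$ only evaluates $\phi$ on the compact subset $\mathcal C$ of $U$. Compactness and smoothness thus follow from Montel's theorem and Cauchy's estimates. This gives the norm continuity of $K\mapsto T_K$, and the spectral radius is continuous on compact operators. If $k$ is a vertex of $S$, then $T_k\phi$ is linear, so $T_k=0$ on $\HH$. The distance from $k$ to the nearest vertex is at most $C\sum_{a\neq b}\sqrt{k_ak_b}$, which proves the first statement.

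In the real subspace of $\HH$, the functions that are convex on $S$ form a closed cone with non-empty interior. This cone contains no line, and $T_K$ preserves it. The Krein--Rutman theorem states that a compact operator preserving such a cone has an eigenvector in the cone for its spectral radius, when this radius is positive. If $(\nu-\delta)(\phi)=0$, then $\phi$ agrees with its tangent plane at $\1$ on the convex hull of the support of $\nu$. This hull has non-empty interior in $S$, so $\phi$ is affine, a contradiction.

We have $T_\delta\phi=\phi\circ P$. Expand $\phi$ around $\1$ in coordinates given by an eigenbasis of $P$ on $\1^\perp$. Then $T_\delta$ multiplies each Taylor coefficient of degree $n\geq2$ by a product of $n$ eigenvalues, which proves the third statement. For the last one, \eqref{e.secant} and \eqref{e.dual} show that $\nu-\nu'$ is an eigenvector of the adjoint of $T_{K_{\nu,\nu'}}$ with eigenvalue $1/t$.
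\end{proof}

\subsection{Logarithmic coordinates}

For a measure $\eta$ on the interior of $S$ and a label $a$, let $\eta^a$ be the image of $\ell_a\ud\eta(\ell)$ under the map $\ell\mapsto\log\ell\in V$. Writing $\star$ for the usual convolution on $V$, we have
\begin{equation}\label{e.log}
(\eta*\eta')^a=\eta^a\star\eta'^a\qquad\text{and}\qquad(P\eta)^a=\sum_bP_{ab}\,\Phi_\#\eta^b.
\end{equation}
Every fixed point $\nu\in\M$ is carried by the interior of $S$. We say that it is \emph{full} if the support of $(P\nu)^a$, which does not depend on $a$, spans $V$. This condition is open for the weak topology.

We identify $V$ with $\{h\in\R^q\mid h_q=0\}$. A function on $V$ is \emph{tame} if its gradient is a ratio of polynomials in $e^{h_1},\ldots,e^{h_{q-1}}$ with a positive denominator. If $\phi$ is tame, then so is $\phi\circ\Phi$.

\begin{lemma}\label{l.tame}
Let $u_1,\ldots,u_m\in V$. A tame function that is constant on the points $\sum_in_iu_i$, where the $n_i$ range over the positive integers, is constant on the span of $u_1,\ldots,u_m$.
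\end{lemma}

\begin{proof}
On a line, the derivative of a tame function is a ratio of finite sums of real exponentials. It therefore vanishes identically or has finitely many zeros. By Rolle's theorem, a tame function that takes one value infinitely often on a line is constant on that line. We apply this to each of the variables $n_i$ in turn.
\end{proof}

\begin{lemma}\label{l.full}
The support of a full fixed point spans $\R^q$. If the model is primitive, then every non-trivial symmetric fixed point is full.
\end{lemma}

\begin{proof}
Let $\nu$ be a fixed point, let $A$ be the support of $(P\nu)^a$, and let $H$ be the span of $A$. By \eqref{e.Gamma} and \eqref{e.log}, every finite sum of points of $A$ lies in the support of $\nu^a$, and its image under $\Phi$ lies in $A$. If $H=V$ and the linear form $\ell\mapsto c\cdot\ell$ vanishes on the support of $\nu$, then Lemma~\ref{l.tame} applied to $h\mapsto c\cdot e^h$ gives $c=0$. In general, we apply Lemma~\ref{l.tame} to $\xi\circ\Phi$ for each linear form $\xi$ that vanishes on $H$, and obtain $\Phi(H)\subset H$. If $\nu$ is symmetric, then $H$ is invariant under all symmetries. If $\nu\neq\delta$, then $H\neq\{0\}$, because $P$ is invertible.
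\end{proof}

\section{Regularity properties of the fixed points}
\label{s.regularity}

In this section we prove Theorem~\ref{t.ac}. We first remove the atom due to finite trees, and then show that the Fourier transform of what remains decays polynomially.

Let $\nu$ be a non-trivial fixed point of $\Gamma_t$, and write $\omega=\omega(t)$, so that $1-\omega=e^{-t\omega}$. By \eqref{e.Gamma}, the mass $m$ of $\nu$ at $\1$ satisfies $m\geq e^{t(m-1)}$. Hence $m\geq1-\omega$, and in particular $t>1$. We may thus write $\nu=(1-\omega)\delta+\omega\hat\nu$ with $\hat\nu\in\M$. With $\rho:=P\hat\nu$, the fixed point equation becomes
\begin{equation}\label{e.reduced}
\hat\nu=\sum_{n\geq1}p_n\,\rho^{*n},\qquad p_n:=\frac{e^{-t\omega}(t\omega)^n}{\omega\,n!}.
\end{equation}
The $p_n$ are positive and sum to one. In particular, $p_1=t(1-\omega)<1$.

\begin{proposition}\label{p.fourier}
Let $\mathcal K$ be a weakly compact set of pairs $(t,\nu)$ such that $\nu$ is a full fixed point of $\Gamma_t$. There are $c,C>0$ such that for every $(t,\nu)\in\mathcal K$, every label $a$ and every non-zero linear form $\xi$ on $V$,
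\[
\Big|\int e^{i\xi(y)}\ud\rho^a(y)\Big|\leq C|\xi|^{-c}.
\]
\end{proposition}

Until the end of its proof, the constants $c,C>0$ depend only on the model and on $\mathcal K$, and may change from line to line.

\subsection{Estimates along one path}

We equip $V$ with the norm $|h|_V:=\max_ah_a-\min_ah_a$, and we measure $\xi$ in the dual norm. The map $\Phi$ is a diffeomorphism onto a bounded open set. Its derivative is the stochastic matrix with entries $P_{ab}e^{h_b}/(Pe^h)_a$, whose rows are comparable uniformly in $h$. Hence $\Phi$ is $\tau$-Lipschitz for some $\tau<1$. We fix a closed ball $\Omega$, of diameter $D>1$, that contains $\Phi(V)$. We write $[\phi]$ for the Lipschitz constant of a function $\phi$ on $\Omega$.

Let $\F$ be the set of functions on $V$ of the form
\[
\phi(h)=c_0+\sum_{i=1}^{2q}c_i\log(x_i\cdot e^h),\qquad\sum_{i=1}^{2q}c_i=0,
\]
where the $c_i$ are real and the $x_i$ are probability vectors. Linear forms belong to $\F$, and need only $q$ logarithms. The set $\F$ is stable under translations and under composition with $\Phi$, and these operations do not increase the number of logarithms.

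\begin{lemma}\label{l.phase}
For every $\phi\in\F$, $w\in V$ and $Y\sim\rho^a$,
\begin{align}
e^{-C(1+|w|_V)}[\phi]&\leq\big[\phi\circ\Phi(w+\cdot)\big]\leq\tau[\phi],\label{e.doubling}\\
\operatorname{Var}\phi(Y)&\geq c[\phi]^2.\label{e.variance}
\end{align}
\end{lemma}

\begin{proof}
We have $\nabla\phi(h)=Q(e^h)/\prod_i(x_i\cdot e^h)$, where $Q$ is a vector of polynomials of degree at most $2q$. The denominator lies between $e^{-2q|h|_V}$ and $e^{2q|h|_V}$. By equivalence of norms in finite dimension, the supremum of $|\nabla\phi|$ on any fixed bounded set with non-empty interior is comparable to the largest coefficient of $Q$. Applied to $\Omega$ and $\Phi(\Omega)$, this gives $[\phi\circ\Phi]\geq c[\phi]$. Now $\phi\circ\Phi\in\F$, and translating it by $w$ multiplies the denominator and each coefficient of the numerator by factors $e^{O(|w|_V)}$. This proves the lower bound in \eqref{e.doubling}. The upper bound is clear.

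Suppose that \eqref{e.variance} fails. We then have a sequence of functions with $\phi(0)=0$ and $[\phi]=1$, and a sequence in $\mathcal K$, along which the variance tends to zero. After extraction, $Q$, the $x_i$ and $\rho^a$ converge. In the limit we obtain a full fixed point, and a tame function $\phi$ with $[\phi]=1$ that is constant on the support of $\rho^a$. Choose a basis $(u_i)$ of $V$ in this support. By \eqref{e.reduced}, the support contains $\Phi(\sum_in_iu_i)$ for all positive integers $n_i$. Lemma~\ref{l.tame} shows that $\phi\circ\Phi$ is constant. The analytic function $\phi$ is then constant, a contradiction.
\end{proof}

By \eqref{e.log} and \eqref{e.reduced}, a variable $Y_0\sim\rho^a$ can be sampled as follows. We draw independently a label $b_0\sim P_{a\,\cdot}$ and an integer $N_0\sim(p_n)$, and we apply $\Phi$ to a sum of $N_0$ independent variables with law $\rho^{b_0}$. We call the first summand $Y_1$, and the sum of the others $W_0$. Repeating this for $Y_1,Y_2,\ldots$ gives
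\[
Y_n=\Phi(W_n+Y_{n+1}),\qquad|W_n|_V\leq CN_n,
\]
where the $N_n$ are i.i.d.\ with uniformly bounded exponential moments. We call this the path decomposition of $Y:=Y_0$. Let $\G_n$ be generated by $(b_m,N_m,W_m)_{m<n}$. Given $\G_n$, the law of $Y_n$ is one of the $\rho^b$, and $Y$ is a $\tau^n$-Lipschitz function of $Y_n$. For $\phi\in\F$, we can thus write $\phi(Y)=\phi_n(Y_n)$, where $\phi_n\in\F$ is $\G_n$-measurable. By \eqref{e.doubling},
\begin{equation}\label{e.steps}
e^{-CN_n}[\phi_n]\leq[\phi_{n+1}]\leq\tau[\phi_n].
\end{equation}

\begin{lemma}\label{l.path}
Let $\phi\in\F$ and $Y\sim\rho^a$.
\begin{enumerate}
\item For every $\epsilon>0$, we have $\P\{|\phi(Y)|<\epsilon[\phi]\}\leq C\epsilon^c$.
\item Suppose that $[\phi]\geq1$, and let $n^*$ be the first $n$ with $D[\phi_n]\leq1$. Then
\[
\E\big|\E[e^{i\phi(Y)}\mid\G_{n^*}]\big|^2\leq1-c.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
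The oscillation of $\phi$ on $\Omega$ is at most $D[\phi]$. Together with \eqref{e.variance}, this gives $c_0>0$ such that $\P\{|\phi(Y)|\geq2c_0[\phi]\}\geq c_0$ for every $\phi\in\F$. Fix $m$ with $D\tau^m\leq c_0$. The number $\phi(Y)$ is a value of $\phi_{n+m}$ on $\Omega$, where this function has oscillation at most $c_0[\phi_n]$. Hence the $\G_{n+m}$-measurable event
\[
A_n:=\Big\{\inf_\Omega|\phi_{n+m}|\geq c_0[\phi_n]\Big\}
\]
has conditional probability at least $c_0$ given $\G_n$. Outside an event of probability $(1-c_0)^j$, one of $A_0,A_m,\ldots,A_{(j-1)m}$ occurs, and then $|\phi(Y)|\geq c_0[\phi_{jm}]$. By \eqref{e.steps} and the Chernoff bound, $[\phi_{jm}]\geq e^{-Cj}[\phi]$ outside an event of probability $e^{-j}$. Taking $j$ of order $\log(1/\epsilon)$ proves the first statement.

For $n<n^*$, the numbers $\log(D[\phi_n])$ are positive and are spaced by at least $\log(1/\tau)$. Since $N_n$ is independent of $\G_n$, the bound \eqref{e.steps} yields
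\[
\P\big\{D[\phi_{n^*}]<e^{-A}\big\}\leq\sum_{j\geq0}\P\big\{CN_0>A+j\log(1/\tau)\big\}.
\]
This is at most $1/2$ for a large constant $A$. The function $\phi_{n^*}$ has oscillation at most one on $\Omega$, and $\cos x\leq1-x^2/4$ for $|x|\leq1$. By \eqref{e.variance}, we thus have $|\E[e^{i\phi(Y)}\mid\G_{n^*}]|^2\leq1-c[\phi_{n^*}]^2$. This proves the second statement.
\end{proof}

\subsection{Fourier decay}

The second part of Lemma~\ref{l.path} gains a factor $1-c$ from one subtree. We will gain this factor from about $\log|\xi|$ subtrees at once. The first part of the lemma will show that these subtrees hardly interact.

\begin{proof}[Proof of Proposition~\ref{p.fourier}]
We may assume that $|\xi|$ is large. We set $j:=\lfloor\epsilon\log|\xi|\rfloor$, for a small constant $\epsilon>0$ chosen in Step~2. We call an event negligible if its probability is at most $Ce^{-cj}$. The proof has three steps.

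\step{1: isolating independent subtrees}
Consider the first $j$ steps of the path decomposition of $Y\sim\rho^a$. Outside a negligible event, $\sum_{n<j}N_n\leq Cj$, and at least $M:=\lfloor cj\rfloor$ of these steps have $N_n\geq2$. At $M$ such steps we select one summand of $W_n$, and we call the selected variables $U_1,\ldots,U_M$. We condition on $(b_n,N_n)_{n<j}$, on the other summands, and on $Y_j$. The $U_k$ are then independent, each has one of the laws $\rho^b$, and
\[
\xi(Y)=\Theta(U_1,\ldots,U_M)
\]
for a deterministic function $\Theta$. If all arguments but one are fixed in $\Omega$, then $\Theta$ is a function in $\F$ with at most $q$ logarithms. By \eqref{e.doubling}, its Lipschitz constant on $\Omega$ lies between $e^{-Cj}|\xi|$ and $|\xi|$. It suffices to show that $|\E e^{i\Theta(U)}|\leq Ce^{-cj}$.

\step{2: resampling each subtree}
Each $U_k$ has its own path decomposition, with filtration $(\G^k_n)_{n\geq0}$. For each $n$, let $U_k^n$ be a copy of $U_k$ resampled independently given $\G_n^k$. Let $\bar U_k$ be one more copy, resampled independently given $\G^k_j$. All these variables are independent for different $k$. We denote by $\bar\G$ the $\sigma$-algebra generated by the $\bar U_k$ and the $\G^k_j$.

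Let $\phi^k$ be $\Theta$ as a function of its $k$-th argument, with the others set to those of $\bar U$. Let $\phi^k_n$ be the functions obtained from $\phi^k$ along the path of $U_k$. By Step~1 and \eqref{e.steps}, outside a negligible event of $\bar\G$, we have $[\phi^k_j]\geq e^{-Cj}|\xi|$ for all $k$. We choose $\epsilon$ so that this lower bound is at least one. Let $n_k$ be the first $n\geq j$ with $D[\phi^k_n]\leq1$, so that $n_k\leq C\log|\xi|$. We set
\[
U'_k:=U_k^{n_k}\qquad\text{and}\qquad d_k:=\phi^k(U_k)-\phi^k(U_k').
\]
By the choice of $n_k$, we have $|d_k|\leq1$. The vectors $U$ and $U'$ are conditionally i.i.d.\ given $\bar\G$ and the stopped filtrations. Jensen's inequality therefore gives
\begin{equation}\label{e.jensen}
\big|\E e^{i\Theta(U)}\big|^2\leq\E e^{i(\Theta(U)-\Theta(U'))}.
\end{equation}
Given $\bar\G$, the pairs $(U_k,U'_k)$ are independent. Outside the negligible event above, Lemma~\ref{l.path} gives $0\leq\E[e^{id_k}\mid\bar\G]\leq1-c$. It follows that
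\begin{equation}\label{e.product}
\big|\E e^{i(d_1+\cdots+d_M)}\big|\leq Ce^{-cj}.
\end{equation}

\step{3: approximate additivity}
We show that $|\Theta(U)-\Theta(U')-\sum_kd_k|\leq Ce^{-cj}$ outside a negligible event. With \eqref{e.jensen} and \eqref{e.product}, this will prove the proposition.

For $y=(y_m)_{m\neq k}$, let $\Delta_k^n(y)$ be the difference between the values of $\Theta$ with $k$-th argument $U_k$ and $U_k^n$, the other arguments being $y$. Set $\Delta_k:=\Delta_k^{n_k}$. Then $d_k=\Delta_k((\bar U_m)_{m\neq k})$, and
\[
\Theta(U)-\Theta(U')=\sum_{k\leq M}\Delta_k(U'_1,\ldots,U'_{k-1},U_{k+1},\ldots,U_M).
\]
Given $\bar\G$ and $(U_k,U_k')$, the argument of $\Delta_k$ in this sum has the same law as $(U_m)_{m\neq k}$. It is therefore enough to compare $\Delta_k((U_m)_{m\neq k})$ with $d_k$.

Fix a deterministic $n$. In the argument of $\Delta_k^n$, we replace the $\bar U_m$ by the $U_m$, one index at a time. At the step of index $m$, let $\chi$ be $\Delta_k^n$ as a function of the $m$-th argument, with the others at their current values. This function has at most $2q$ logarithms, so it belongs to $\F$. It is built from variables with indices other than $m$, so it is independent of $\bar U_m$. By Lemma~\ref{l.path}, outside a negligible event,
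\[
[\chi]\leq\tau^{-j/2}|\chi(\bar U_m)|.
\]
Since $|U_m-\bar U_m|_V\leq D\tau^j$, we then have
\[
|\chi(U_m)-\chi(\bar U_m)|\leq D\tau^{j/2}|\chi(\bar U_m)|.
\]
There are at most $Cj^3$ triples $(k,m,n)$ with $n\leq C\log|\xi|$. Outside a negligible event, this estimate thus holds for all of them, and in particular for $n=n_k$. Combining the successive replacements gives
\[
\big|\Delta_k((U_m)_{m\neq k})-d_k\big|\leq\big((1+D\tau^{j/2})^M-1\big)|d_k|\leq Ce^{-cj}.
\]
Summing over $k\leq M$ completes the proof.
\end{proof}

\subsection{Compactness in total variation}

\begin{proof}[Proof of Theorem~\ref{t.ac}]
By Lemma~\ref{l.full}, the fixed point $\nu$ is full. After discarding finitely many terms, we can apply Proposition~\ref{p.fourier} to the set formed by the pairs $(t_n,\nu_n)$ and their limit. There is thus $k_0$ such that, for each $k\geq k_0$, the measures $(\rho_n^b)^{\star k}$ have densities that are bounded in $C^1$ and supported in $k\Omega$. For each such $k$, they form a precompact subset of $L^1(V)$.

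Let $\alpha\in[0,1]$ be the infimum of the numbers $\beta$ with the following property. For all $a$ and all large $n$, one can write $\rho_n^a$ as a sum of two non-negative measures, the first in a fixed precompact subset of $L^1(V)$, and the second of mass at most $\beta$. We insert such a decomposition into the identity
\[
\rho_n^a=\sum_bP_{ab}\sum_{k\geq1}p_k(t_n)\,\Phi_\#\big((\rho_n^b)^{\star k}\big).
\]
The map $\Phi_\#$ is continuous on $L^1(V)$, and the series converges uniformly in $n$. The terms with $k\geq k_0$ therefore sum to a precompact family. For $k<k_0$, we expand the convolution power. By the Kolmogorov--Riesz criterion, every term that contains a precompact factor is precompact. The remaining term has mass at most $\beta^k$. We conclude that
\[
\alpha\leq\sum_{k<k_0}p_k(t)\alpha^k\leq\alpha\sum_{k<k_0}p_k(t),
\]
and hence that $\alpha=0$.

The sequence $(\rho^a_n)$ is thus totally bounded in total variation, so it converges in that norm to its weak limit. The same then holds for $P\nu_n$, and for $\nu_n$ by \eqref{e.Gamma}. Applied to the constant sequence, the equality $\alpha=0$ shows that $\rho^a$ is absolutely continuous. By \eqref{e.reduced}, so is $\hat\nu$.
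\end{proof}

\section{Stability and analyticity of monotone branches}
\label{s.branches}

In this section the model is primitive. A \emph{branch} is a family $(\nu_t)_{t\geq0}$ of symmetric fixed points of the maps $\Gamma_t$ that is non-decreasing, weakly right-continuous and not identically trivial. The family in Proposition~\ref{p.limit} is a branch. So is the family of greatest fixed points $\lim_n\Gamma_t^n(\top)$, which describes reconstruction on the Poisson Galton--Watson tree. For a given branch, we set $t_c:=\inf\{t\mid\nu_t\neq\delta\}$ and
\begin{equation}\label{e.exceptional}
\Sigma':=\{t_c\}\cup\big\{t>t_c\mid\nu_{t-}\neq\nu_t\ \text{ or }\ t\Lambda(\nu_t)\geq1\big\}.
\end{equation}
The main result of this section reads as follows.

\begin{proposition}\label{p.branch}
Every branch of a primitive model has the following properties.
\begin{enumerate}
\item Outside $\Sigma'$, the map $t\mapsto\nu_t$ is analytic in total variation, and $\nu_t$ is stable if $t>t_c$.
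\item Suppose that the left or right limit of the branch at $t_0$ is non-trivial. Then $\Sigma'$ does not accumulate at $t_0$ from that side. On that side, $\nu_t$ is a convergent power series in $|t-t_0|^{1/k}$ for some $k\geq1$.
\item The set $\Sigma'$ is bounded.
\item If $\nu_{t_c}=\delta$, then $t_c=\tks$.
\end{enumerate}
\end{proposition}

We first relate the operator $L$ in \eqref{e.L} to the number $\Lambda(\nu)$.

\begin{lemma}\label{l.fredholm}
Let $\nu$ be a non-trivial symmetric fixed point of $\Gamma_t$. The operator $I-L$ is Fredholm of index zero on $\X$. If $t\Lambda(\nu)<1$, then $\nu$ is stable. If $t\Lambda(\nu)=1$, then $I-L$ is not invertible.
\end{lemma}

\begin{proof}
We have $L\eta=p_1P\eta+t\omega\,\hat\nu*P\eta$. The first operator has norm at most $p_1<1$. The second is compact. Indeed, $(\hat\nu*P\eta)^a=\hat\nu^a\star(P\eta)^a$, the measure $(P\eta)^a$ is supported in $\Omega$, and $\hat\nu^a\in L^1(V)$ by Theorem~\ref{t.ac}. It follows that $I-L$ is Fredholm of index zero, and that the spectrum of $L$ outside the disc of radius $p_1$ consists of eigenvalues. By \eqref{e.dual}, every eigenvalue of $L$ has modulus at most $t\Lambda(\nu)$. Finally, if $t\Lambda(\nu)=1$, then the eigenfunction in Lemma~\ref{l.transfer} annihilates the range of $I-L$. It does not annihilate $\X$, since it is not affine.
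\end{proof}

The next lemma shows that a branch moves infinitely fast wherever the stability criterion fails.

\begin{lemma}\label{l.speed}
If $\nu_t\neq\delta$ and $t\Lambda(\nu_t)\geq1$, then
\[
\lim_{s\downarrow t}\frac{\var(\nu_s)-\var(\nu_t)}{s-t}=+\infty.
\]
In particular, $t\Lambda(\nu_t)<1$ for almost every $t>t_c$.
\end{lemma}

\begin{proof}
Suppose that the quotient stays bounded along a sequence $s\downarrow t$, and set $\eta_s:=(\nu_s-\nu_t)/(s-t)$. For real $\phi\in\HH$, the functions $C\|\phi\|_\HH|\ell-\1|^2\pm\phi(\ell)$ are convex on $S$. Since $\nu_t\preceq\nu_s$, the $\eta_s$ are therefore bounded as functionals on $\HH$. Interpolating between the exponents in \eqref{e.Gamma}, as in \eqref{e.secant}, gives
\[
\eta_s=K_s*P\big(t\eta_s+\nu_s-\delta\big),
\]
where $K_s\in\M$ converges weakly to $\nu_t$. We test this identity against the convex eigenfunction $\phi$ of $T_{\nu_t}$. By Lemma~\ref{l.transfer}, we obtain
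\[
\big(1-t\Lambda(\nu_t)\big)\eta_s(\phi)=\Lambda(\nu_t)\,(\nu_t-\delta)(\phi)+o(1).
\]
The left side is non-positive. The right side has a positive limit, by Lemmas~\ref{l.transfer} and~\ref{l.full}. This contradiction proves the first claim. The second follows because a monotone function has a finite derivative almost everywhere.
\end{proof}

We will use two classical facts. The first is the analytic Lyapunov--Schmidt reduction \cite{BT}. Consider an analytic equation with parameter $t$, near a solution at which the derivative in the unknown is Fredholm of index zero. There are analytic maps $\nu(t,z)$ and $G(t,z)\in\R^n$, defined for $(t,z)$ near $(t_0,0)\in\R\times\R^n$, such that $\nu$ parametrizes the nearby solutions homeomorphically by $\{G=0\}$. The derivative of the equation at such a solution is invertible if and only if $\det\partial_zG\neq0$. The second fact is that the germ of a one-dimensional semianalytic set at a point is, apart from that point, a finite disjoint union of arcs, each with an analytic parametrization that extends to its endpoint \cite{BM}.

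\begin{proof}[Proof of Proposition~\ref{p.branch}]
By Theorem~\ref{t.ac}, every non-trivial one-sided limit of the branch is attained in total variation. The first statement thus follows from Lemma~\ref{l.fredholm} and the analytic implicit function theorem. We prove the other statements in four steps.

\step{1: the branch lies on finitely many arcs}
We treat the right side of $t_0$, the left side being handled in the same way. By Lemma~\ref{l.fredholm}, we can apply the Lyapunov--Schmidt reduction to the equation $\nu-\Gamma_t(\nu)=0$ in $\delta+\X$, at the one-sided limit of the branch. The set
\[
\big\{(t,z)\mid t>t_0,\ G(t,z)=0,\ \det\partial_zG(t,z)\neq0\big\}
\]
is semianalytic, and is locally a graph over $t$. Its germ at $(t_0,0)$ therefore gives finitely many disjoint arcs of signed solutions $\nu^{(1)}_t,\ldots,\nu^{(m)}_t$. They are defined on an interval $J=(t_0,t_0+\epsilon)$, and each is a convergent power series in a root of $t-t_0$. By Lemmas~\ref{l.fredholm} and~\ref{l.speed}, after shrinking $J$, the measure $\nu_t$ lies on one of these arcs for almost every $t\in J$. By right-continuity, this holds for every $t\in J$.

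\step{2: the branch follows a single arc}
We shrink $J$ so that any two of the functions $t\mapsto\var(\nu_t^{(i)})$ are identical or strictly ordered on $J$. The arcs are disjoint and the branch has one-sided limits. Hence the branch follows a single arc on each side of any point of $J$, and its jumps in $J$ are isolated. Each jump strictly increases $\var$, so it leads to an arc of higher rank. There are thus fewer than $m$ jumps, and we can shrink $J$ so that there are none. Along the remaining arc, $I-L$ is invertible, so $t\Lambda(\nu_t)\neq1$ by Lemma~\ref{l.fredholm}. The function $t\Lambda(\nu_t)$ is continuous on $J$ and less than one almost everywhere, so it is less than one on $J$. This proves the second statement.

\step{3: large degrees}
Fix $t_1>t_c$ and labels $a\neq b$. The function $\beta(\ell):=\sqrt{\ell_a\ell_b}$ is concave and multiplicative. The support of $P\nu_{t_1}$ spans $\R^q$, so $(P\nu_{t_1})(\beta)<1$. For every $\nu\succeq\nu_{t_1}$, we thus have
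\[
\Gamma_t(\nu)(\beta)=\exp\big(-t(1-(P\nu)(\beta))\big)\leq e^{-ct}.
\]
By Lemma~\ref{l.transfer}, $t\Lambda(K_{\nu,\nu'})\leq Cte^{-ct}$ for all $\nu,\nu'\succeq\nu_{t_1}$. For large $t$, the last part of that lemma gives $\nu_{t-}=\nu_t$. We also get $t\Lambda(\nu_t)<1$, since $K_{\nu_t,\nu_t}=\nu_t$.

\step{4: continuous onset}
Suppose that $\nu_{t_c}=\delta$. We have $t\Lambda(K_{\nu_t,\delta})\geq1$ for every $t>t_c$, and $t\Lambda(\nu_t)<1$ for almost every $t>t_c$. Letting $t\downarrow t_c$ gives $t_c\lambda^2=1$.
\end{proof}

\section{The Kesten--Stigum threshold and the phase diagram}
\label{s.KS}

In this section we study small fixed points near $\tks$, and then prove the main theorems. Moment expansions of the kind used below, and the special roles of $q=4$ and $\pi_1\pi_2=1/6$, are familiar from \cite{Sly,RSZ,MSS}. We need the corresponding expansion of the spectral radius.

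Let $\nu\in\M$, and set $\epsilon:=\var(\nu)$ and $\zeta:=P(\nu-\delta)$. Taylor's formula gives $|(\nu-\delta)(\phi)|\leq C\epsilon\|\phi\|_{C^2}$. Applying this in each variable, we find $|(K*\zeta^{*n})(\phi)|\leq C_n\epsilon^n\|\phi\|_{C^{2n}}$, uniformly in $K\in\M$. Hence, for bounded $t$ and smooth $\phi$,
\begin{equation}\label{e.expansion}
(\Gamma_t(\nu)-\delta)(\phi)=t\zeta(\phi)+O\big(\epsilon^2\|\phi\|_{C^4}\big)=t\zeta(\phi)+\frac{t^2}2\zeta^{*2}(\phi)+O\big(\epsilon^3\|\phi\|_{C^6}\big).
\end{equation}

\begin{lemma}\label{l.KS}
Suppose that the model is non-degenerate. There is a neighborhood of $(\tks,\delta)$ in $\R\times\M$, for the weak topology, with the following property. If $\gamma>2$, it contains no non-trivial symmetric fixed point with $t\geq\tks$. If $\gamma<2$, it contains at most one non-trivial symmetric fixed point $\nu$ for each $t$, and this fixed point satisfies $t\Lambda(\nu)<1$.
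\end{lemma}

\begin{proof}
All estimates are along a sequence of non-trivial symmetric fixed points with $(t,\nu)\to(\tks,\delta)$. Let $\Pi$ be the orthogonal projection onto $E$. By irreducibility, $P$ acts on $E$ as the scalar $\lambda$ or $-\lambda$, and the covariance of $\Pi\ell$ under $\nu$ is a multiple $s$ of the identity.

\step{1: the size of the fixed point}
We apply \eqref{e.expansion} to $|\ell-\1|^4$ and to $|\ell-\1-\Pi\ell|^2$. For each of these functions, $t\,\phi\circ P\leq(1-c)\phi$. Both therefore have integral $O(\epsilon^2)$ under $\nu$. It follows that $s$ is comparable to $\epsilon$, and that
\begin{equation}\label{e.second.order}
(\nu-\delta)(\phi)=\frac s2\sum_j\partial^2_{e_j}\phi(\1)+O\big(s^{3/2}\|\phi\|_{C^3}\big).
\end{equation}
For a symmetric operator $Q$ on $E$, let $\phi_Q(\ell):=\langle\Pi\ell,Q\Pi\ell\rangle$ on $S$. For $u,w\in E$ small enough, its homogeneous extension satisfies
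\[
\phi_Q\big((\1+u)(\1+w)\big)=\frac{\langle z,Qz\rangle}{1+\langle u,w\rangle},\qquad z:=u+w+\Pi(uw).
\]
Take the terms that are quadratic in both $u$ and $w$, and sum them over $w=e_j$. The result is $\langle u,(\mathcal AQ)u\rangle$, where
\[
\mathcal AQ:=\sum_jS_jQS_j-2Q,\qquad S_ju:=\Pi(e_ju).
\]
The operator $\sum_jS_j^2$ commutes with the symmetries and has trace $\gamma\dim E$, so it equals $\gamma I$. The map $Q\mapsto\sum_jS_jQS_j$ is self-adjoint for the trace scalar product, and it preserves positive semidefiniteness. The eigenvalues of $\mathcal A$ are therefore real and at most $\gamma-2$. Applying \eqref{e.expansion} and \eqref{e.second.order} to $\phi_I$ gives $s=t\lambda^2s+\frac12t^2\lambda^4(\gamma-2)s^2+o(s^2)$, that is,
\begin{equation}\label{e.size}
t\lambda^2=1+\frac{2-\gamma}2\,s+o(s).
\end{equation}
This settles the case $\gamma>2$.

\step{2: the spectral radius}
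Let $\gamma<2$, and let $\nu'$ be a second such sequence, with the same values of $t$ and possibly equal to $\nu$. By \eqref{e.size}, its parameter $s'$ satisfies $s'/s\to1$. By \eqref{e.expansion}, the measure $K:=K_{\nu,\nu'}$ then satisfies \eqref{e.second.order} with an error $o(s)\|\phi\|_{C^4}$. Since $k\mapsto T_k$ is smooth, we get, in operator norm,
\[
T_K=T_\delta+\frac s2\sum_j\partial_{e_j}^2T_k\big|_{k=\1}+o(s).
\]
By the proof of Lemma~\ref{l.transfer}, the only eigenvalue of $T_\delta$ of largest modulus is $\lambda^2$. It is semisimple, its eigenspace consists of the $\phi_Q$, and its spectral projection keeps the Taylor terms that are quadratic on $E$. The compression of the first-order term to this eigenspace is thus $s\lambda^2\mathcal A$. First-order perturbation theory for a semisimple eigenvalue \cite{Kato} gives
\[
\Lambda(K)\leq\lambda^2\big(1+(\gamma-2)s+o(s)\big).
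\]
With \eqref{e.size}, we obtain $t\Lambda(K)\leq1-\frac{2-\gamma}2s+o(s)<1$ eventually. Lemma~\ref{l.transfer} shows that $\nu=\nu'$, and then $K=\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
We apply Proposition~\ref{p.branch} to the branch from Proposition~\ref{p.limit}. The set $\Sigma'$ is bounded. It can accumulate only at $t_c$, and only if $\nu_{t_c}=\delta$, in which case $t_c=\tks$. For a non-degenerate model, Lemma~\ref{l.KS} rules out this accumulation as well. The form $B$ is bilinear and bounded in total variation, so \eqref{e.fprime} shows that $\Sigma\subset\Sigma'$. It also transfers the one-sided expansions from $\nu_s$ to $f$.

It remains to show that each $t\in\Sigma'$ is a singularity of one of the stated kinds. If $\nu_t=\delta$, then $t=t_c=\tks$. The function $f$ vanishes to the left of $t_c$ and is positive to its right, so it is not analytic there. Suppose now that $\nu_t\neq\delta$. By Lemma~\ref{l.full}, the function $\ell\mapsto\int g(\langle\ell,P\ell'\rangle)\ud\nu_t(\ell')$ is strongly convex. If $\nu\preceq\nu'$ and one of these measures is $\nu_t$, it follows that
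\[
B(\nu',\nu')-B(\nu,\nu)=B(\nu'-\nu,\nu'+\nu)\geq c\big(\var(\nu')-\var(\nu)\big).
\]
If $\nu_{t-}\neq\nu_t$, then $f'$ therefore jumps at $t$. Otherwise $t>t_c$ and $t\Lambda(\nu_t)\geq1$, and Lemma~\ref{l.speed} shows that $t$ is of the second kind.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.examples}]
If $q=2$, then $V$ is a line, and $\gamma=(1-4\pi_1\pi_2)/(\pi_1\pi_2)$. In the symmetric model, the symmetries act irreducibly on $V$ and on $E=\1^\perp$. Moreover, $\sum_i(e_i)_a(e_i)_b$ equals $q-1$ if $a=b$ and $-1$ otherwise, which gives $\gamma=q-2$.

For the last statement, the admissible $\kappa$ correspond to an open set of self-adjoint operators on $\1^\perp$. Denote their eigenvalues by $\lambda_i$, and their orthonormal eigenvectors by $u_i$. Lebesgue measure has the same null sets as the product of Lebesgue measure on the eigenvalues and Haar measure on the eigenbasis. For $q\geq3$, the function $u\mapsto\langle u^2,u\rangle$ is analytic, odd and non-zero on the unit sphere of $\1^\perp$, which is connected. Its level sets and its critical set are therefore null. It follows that almost surely the $|\lambda_i|$ are distinct and, for all $i\neq j$,
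\[
\lambda_j\neq\lambda_i^2,\qquad\langle u_i^2,u_j\rangle\neq0,\qquad\langle u_i^2,u_i\rangle^2\neq2.
\]
Such a model is non-degenerate. Let $H\neq\{0\}$ satisfy $\Phi(H)\subset H$. We have
\[
\Phi(h)=Ph+\tfrac12\big(P(h^2)-(Ph)^2\big)+O(|h|^3).
\]
Hence $H$ is invariant under $P$, so it contains some $u_i$, and then also $P(u_i^2)-\lambda_i^2u_i^2$. This vector has a non-zero component on every $u_j$ with $j\neq i$. Therefore $H=V$.
\end{proof}

The proof of Theorem~\ref{t.two} uses an infinitesimal form of a channel comparison due to Evans, Kenyon, Peres and Schulman \cite{EKPS}, which also underlies \cite{YP}. Its second step recovers the uniqueness theorem of \cite{YP} for Poisson trees.

\begin{proof}[Proof of Theorem~\ref{t.two}]
We identify $\ell=(1+x,1-x)$ with $x\in[-1,1]$, so that $P$ acts as multiplication by $\pm\lambda$.

\step{1: every non-trivial symmetric fixed point is stable}
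For a measure $\eta$, define the distribution $\mathsf D\eta$ by $(\mathsf D\eta)(\phi):=\int x\phi'(x)\ud\eta(x)$. The operation $\mathsf D$ commutes with $P$. Let $\phi$ be smooth, even and convex, and let $\eta,\eta'$ be uniform on $\{\pm x\}$ and $\{\pm y\}$, with $x,y\in[0,1)$. With $z_\pm:=(x\pm y)/(1\pm xy)$, we have
\[
(\eta*\eta')(\phi)=\frac12\sum_\pm(1\pm xy)\phi(z_\pm).
\]
Applying $x\partial_x+y\partial_y$ to this expression gives
\[
\big(\mathsf D(\eta*\eta')-\mathsf D\eta*\eta'-\eta*\mathsf D\eta'\big)(\phi)=xy\big(\chi(z_+)-\chi(z_-)\big),\qquad\chi(z):=z\phi'(z)-\phi(z).
\]
The function $\chi$ is even and non-decreasing on $[0,1]$, and $z_+\geq|z_-|$. The right side is thus non-negative. It is positive if $\phi$ is strictly convex and $xy>0$. By mixing and induction, for every symmetric $\eta\in\M$ with compact support in $(-1,1)$,
\begin{equation}\label{e.dilation}
\mathsf D(\eta^{*n})(\phi)\geq n\big(\eta^{*(n-1)}*\mathsf D\eta\big)(\phi).
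\end{equation}
For $n=2$, the inequality is strict if $\eta\neq\delta$ and $\phi$ is strictly convex.

Let $\nu$ be a non-trivial symmetric fixed point. We show that $t\Lambda(\nu)<1$, and may assume that $\Lambda(\nu)>0$. By symmetrization, the eigenfunction $\phi$ of Lemma~\ref{l.transfer} can be taken even. Being analytic, convex and not affine, it is strictly convex. We sum \eqref{e.dilation} for $\eta=P\nu$ against the Poisson weights, and obtain
\[
(\mathsf D\nu)(\phi)>t(\mathsf D\nu)(T_\nu\phi)=t\Lambda(\nu)\,(\mathsf D\nu)(\phi).
\]
Since $(\mathsf D\nu)(\phi)>0$, we get $t\Lambda(\nu)<1$. By Lemma~\ref{l.fredholm}, $\nu$ is stable.

\step{2: counting the fixed points}
Let $Z$ be the set of pairs $(t,\nu)$ such that $\nu$ is a non-trivial symmetric fixed point of $\Gamma_t$. The weak and total variation topologies agree on $Z$, by Theorem~\ref{t.ac}. If $(t,\nu)\in Z$ and $s$ is close to $t$, then Step~1 shows that $\Gamma_s$ is a contraction on a small ball around $\nu$, for an equivalent norm. Its unique fixed point in this ball is $\lim_n\Gamma_s^n(\nu)$, which is a non-trivial symmetric element of $\M$. Hence the projection of $Z$ to the $t$-axis is a local homeomorphism.

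Testing \eqref{e.expansion} against $x^2$ shows that $Z$ can accumulate at $(t,\delta)$ only if $t=\tks$. The projection is thus proper over each of $(0,\tks)$ and $(\tks,\infty)$, so its fibers have constant cardinality on each interval. The fibers are empty for $t\leq1$, hence for $t<\tks$, and by openness also for $t=\tks$. For $t$ slightly above $\tks$, all points of the fiber are then weakly close to $\delta$. Since $\gamma=0$, Lemma~\ref{l.KS} shows that there is at most one. The same therefore holds for all $t>\tks$. As $t_c\leq\tks$, we conclude that $t_c=\tks$ and $\Sigma=\Sigma'=\{\tks\}$.
\end{proof}

\section{Cavity computation and critical point selection}
\label{s.cavity}

In this section we prove Proposition~\ref{p.limit}. We use the enriched model of \cite{DM0,DM}, and perturb it by revealing labels as in \cite{Mon,CKPZ}. The upper bound follows the Aizenman--Sims--Starr scheme \cite{ASS}. The lower bound is a comparison argument for the Hamilton--Jacobi equation of \cite{DM0}, in which monotonicity replaces convexity.

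\subsection{Order properties of the functional}

For $\mu\in\M_+$, we write $\Gamma(\mu):=\exp(P\mu-\mu(S)\delta)$. We say that $\nu\in\M$ is a fixed point at $(s,\mu)$ if $\nu=\Gamma(\mu+s\nu)$, and we denote by $u(s,\mu)$ the maximum of $\Par_{s,\mu}$ over these fixed points. They exist by Lemma~\ref{l.order} below, applied to $\nu=\delta$. By compactness, $u$ is upper semicontinuous. Differentiating the series defining $\psi$ along a segment in $\M_+$ gives
\begin{equation}\label{e.dpsi}
\partial_r\psi(\mu+r\zeta)=B\big(\Gamma(\mu+r\zeta),\zeta\big).
\end{equation}

For $\zeta\in\M$, the map $\nu\mapsto B(\nu,\zeta)$ is non-decreasing, since $g$ is convex. These maps also separate the points of $\M$. Indeed, differences of elements of $\M$ span $\X$, so the numbers $B(\nu,\zeta)$ determine the function $\ell'\mapsto\int g(\langle\ell,P\ell'\rangle)\ud\nu(\ell)$ up to an affine function. Since $P$ is invertible, its derivatives at $\1$ give all the centered moments of $\nu$ of order at least two.

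The following monotonicity properties have close analogues in coding theory \cite{KYMP}.

\begin{lemma}\label{l.order}
Let $s\geq0$ and $\mu\in\M_+$.
\begin{enumerate}
\item If $\nu_0\preceq\nu_1$ and $\nu_0'\preceq\nu_1'$ in $\M$, then $B(\nu_1-\nu_0,\nu_1'-\nu_0')\geq0$.
\item If $\Gamma(\mu+s\nu)\succeq\nu$, then there is a fixed point $\nu'\succeq\nu$ at $(s,\mu)$ with $\Par_{s,\mu}(\nu')\geq\Par_{s,\mu}(\nu)$. The same holds with $\preceq$ in place of both signs $\succeq$.
\item Let $\nu$ be a fixed point at $(s,\mu)$. Choose a sign, and suppose that $\zeta$ and $\mu\pm\zeta$ are in $\M_+$. There is a fixed point $\nu^\pm$ at $(s,\mu\pm\zeta)$, with $\nu^+\succeq\nu$ or $\nu^-\preceq\nu$, such that
\[
\Par_{s,\mu\pm\zeta}(\nu^\pm)\geq\Par_{s,\mu}(\nu)\pm B(\nu,\zeta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take independent martingale couplings $(\ell_0,\ell_1)$ and $(\ell_0',\ell_1')$ of the two pairs, and set $k_{ij}:=\langle\ell_i,P\ell_j'\rangle$. Then $B(\nu_i,\nu_j')=\E\,k_{11}\log k_{ij}$. Since $\log z\geq1-1/z$, we get
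\[
B(\nu_1-\nu_0,\nu_1'-\nu_0')=\E\,k_{11}\log\frac{k_{11}k_{00}}{k_{10}k_{01}}\geq\E\Big[k_{11}-\frac{k_{10}k_{01}}{k_{00}}\Big]=0.
\]

For the second statement, let $\nu^1:=\Gamma(\mu+s\nu)$ and $\nu^r:=\nu+r(\nu^1-\nu)$ for $r\in[0,1]$. By \eqref{e.dpsi},
\[
\partial_r\Par_{s,\mu}(\nu^r)=sB\big(\Gamma(\mu+s\nu^r)-\nu^r,\nu^1-\nu\big).
\]
If $\nu^1\succeq\nu$, then $\Gamma(\mu+s\nu^r)\succeq\nu^1\succeq\nu^r$, so this derivative is non-negative. In the other case both differences change sign, and the derivative is again non-negative. We iterate and pass to the monotone limit.

By \eqref{e.dpsi}, the function $\psi$ is convex in the direction $\zeta$. Hence $\Par_{s,\mu\pm\zeta}(\nu)\geq\Par_{s,\mu}(\nu)\pm B(\nu,\zeta)$, and the third statement follows from the second.
\end{proof}

\subsection{The enriched model}

Let $\D_N(s,\mu,\theta)$ consist of three kinds of observations, independent given the labels: the graph with degree parameter $s$; at each vertex $i$, a Poisson process on $S$ with intensity $(P\ell)_{\sigma_i}\ud\mu(\ell)$, whose points we call fields; and a set of revealed labels, each revealed with probability $1-e^{-\theta}$.

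Let $Z_N$ be the density of the graph and fields, given the revealed labels, with respect to their law when all entries of $\kappa$ equal one. We set $F_N(s,\mu,\theta):=N^{-1}\E\log Z_N$. We write $\ell_i\in S$ for the posterior of $\sigma_i$, and $R_N=R_N(s,\mu,\theta)\in\M$ for the law of $\ell_1$. The chain rule for relative entropy gives
\[
\frac1NI(\mathbf G_N;\sigma)=\frac{t(N-1)}{2N}\sum_{a,b}\pi_a\pi_b\,g(\kappa_{ab})-F_N(t,0,0).
\]
It also shows that $F_N$ is non-decreasing and $(\log q)$-Lipschitz in $\theta$. We have $F_N(0,\mu,0)=\psi(\mu)$. Differentiating the Poisson averages gives, along any segment in $\M_+$,
\begin{equation}\label{e.dF}
\partial_sF_N=\frac{N-1}{2N}\,\E\,g\big(\E[\kappa_{\sigma_1\sigma_2}\mid\D_N]\big),\qquad\partial_rF_N(s,\mu+r\zeta,\theta)=B(R_N,\zeta).
\end{equation}
In particular, the $F_N$ are equicontinuous on compact sets, and they are convex in every direction $\zeta\in\M$.

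We will use the following comparison. Suppose that we increase $s$ by a small $r$, and add fields $r\zeta$ with $\zeta\in\M$. The new observations can be generated by thinning Poisson proposals that do not depend on the labels. The thinning only uses the labels of the vertices touched by a proposal. These vertices form an exchangeable set, which has size at most $CrN$ with high probability. Hence, outside an event of vanishing probability, the new observations can be simulated from the labels revealed when $\theta$ is increased by $C'r$.

For fixed $(s,\mu)$, the measures $R_N(s,\mu,\theta)$ are non-decreasing in $\theta$. By a diagonal argument, any subsequence has a further subsequence with the following property. For all but countably many $\theta>0$, the measures $R_N(s,\mu,\theta)$ converge to a limit $R_\theta$, and the map $\theta'\mapsto\var(R_{\theta'})$ is continuous at $\theta$. We call such $\theta$ \emph{regular}. The next lemma is a form of replica symmetry; compare \cite{CKPZ,BP}.

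\begin{lemma}\label{l.RS}
Let $\theta$ be regular, let $\zeta\in\M$, and let $r_N\in[0,s]$ and $r_N'\geq0$ tend to zero. Along the subsequence, the following holds for the data $\D_N(s-r_N,\mu+r_N'\zeta,\theta)$.
\begin{enumerate}
\item For every $k$, the expected total variation distance between the posterior of $(\sigma_1,\ldots,\sigma_k)$ and the product of its marginals tends to zero.
\item The empirical measure of $\ell_1,\ldots,\ell_N$ converges to $R_\theta$ in probability.
\end{enumerate}
In particular, at these parameters, $R_N\to R_\theta$ and $\partial_sF_N\to\frac12B(R_\theta,R_\theta)$.
\end{lemma}

\begin{proof}
Both these data and $\D_N(s,\mu,\theta)$ are obtained by adding observations to $\D_N(s-r_N,\mu,\theta)$. Fix $\epsilon\in(0,\theta)$. By the comparison above, for all three data sets, $\E|\ell_1-\1|^2$ lies between
\[
\var\big(R_N(s,\mu,\theta-\epsilon)\big)-o(1)\qquad\text{and}\qquad\var\big(R_N(s,\mu,\theta+\epsilon)\big)+o(1).
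\]
By exchangeability, this remains true if $\sigma_2,\ldots,\sigma_k$ are also revealed. By regularity and the orthogonality of martingale increments, all these changes modify $\ell_1$ by $o(1)$ in $L^2$. This proves the first statement by induction on $k$, and reduces the second to the case $r_N=r'_N=0$.

Fix $\zeta'\in\M$, and add fields $r\zeta'$ progressively, with $r$ as time. Let $\hat R_r$ be the empirical measure of the posteriors at time $r$. Given the past, a field $\ell$ arrives at vertex $i$ with intensity $\langle\ell_i,P\ell\rangle\ud\zeta'(\ell)$, and multiplies $Z_N$ by $\langle\ell_i,P\ell\rangle$. The increment of $\log Z_N$ on $[0,\epsilon]$ is therefore
\[
N\int_0^\epsilon B(\hat R_r,\zeta')\ud r
\]
plus a martingale of variance $O(N)$. The Efron--Stein inequality gives $\operatorname{Var}\log Z_N=O(N)$. Indeed, changing one proposal changes $\log Z_N$ by $O(1)$. Changing one label, or whether it is revealed, changes it by at most a constant times one plus the number of proposals at that vertex.

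The argument of the first paragraph shows that $\E|B(\hat R_r-\hat R_0,\zeta')|$ vanishes as $N\to\infty$ and then $r\to0$. Hence $B(\hat R_0,\zeta')$ concentrates around its mean, which tends to $B(R_\theta,\zeta')$. The mean of the measure $\hat R_0$ tends to $\1$, by the law of large numbers for the labels. Since the maps $B(\cdot,\zeta')$ separate the points of $\M$, the second statement follows. The last claim follows from \eqref{e.dF}.
\end{proof}

\begin{lemma}\label{l.cavity}
If $\theta$ is regular, then
\begin{equation}\label{e.seeded}
R_\theta=e^{-\theta}\,\Gamma(\mu+sR_\theta)+(1-e^{-\theta})\top.
\end{equation}
Moreover, at the parameters $(s,\mu,\theta)$, the increments $A_N:=(N+1)F_{N+1}-NF_N$ are bounded uniformly in $N$ and $\theta$. Along the subsequence, they satisfy
\[
\limsup_N\big|A_N-\Par_{s,\mu}(R_\theta)\big|\leq C\theta,
\]
where $C$ depends only on the model, $s$ and $\mu$.
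\end{lemma}

\begin{proof}
We obtain $\D_{N+1}(s,\mu,\theta)$ by adding a vertex to $\D':=\D_N(s',\mu,\theta)$, where $s':=sN/(N+1)$. By Lemma~\ref{l.RS},
\[
N\big(F_N(s',\mu,\theta)-F_N(s,\mu,\theta)\big)\to-\frac s2B(R_\theta,R_\theta).
\]
Suppose that the new label is not revealed. Adding the vertex then multiplies the density by
\[
z:=\sum_a\pi_a\prod_{\ell}(P\ell)_a\;\E\Big[\prod_{j}\kappa_{a\sigma_j}\,\exp\Big(-\frac s{N+1}\sum_{i\leq N}(\kappa_{a\sigma_i}-1)\Big)\ \Big|\ \D'\Big],
\]
where $\ell$ runs over its fields and $j$ over its neighbors. The posterior of the new label is proportional to the summands. Given $\D'$, the new observations have density $z$ with respect to a reference law, under which the fields have intensity $\mu$ and the neighbors are $\operatorname{Poi}(s')$ independent uniform vertices.

The exponential factor is bounded, and tends to one in probability by \eqref{e.standing}. Under the reference law, Lemma~\ref{l.RS} shows that the labels of the neighbors are asymptotically independent given $\D'$. Their posteriors are asymptotically i.i.d.\ with law $R_\theta$. Since $|\log z|$ is at most linear in the number of new observations, we have uniform integrability. Hence the actual mean of $\log z$ tends to $\psi(\mu+sR_\theta)$, and the law of the new posterior tends to $\Gamma(\mu+sR_\theta)$. If instead the new label is revealed, then the mean of the logarithm of the factor is bounded, and the new posterior has law $\top$. This proves the claims on $A_N$.

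By the first part of Lemma~\ref{l.RS}, applied to vertex $1$ and the neighbors, the new observations change $\ell_1$ by $o(1)$. Since $\ell_1$ and $\ell_{N+1}$ have the same law, we obtain \eqref{e.seeded}.
\end{proof}

\subsection{Identification of the limit}

\begin{proof}[Proof of Proposition~\ref{p.limit}]
In the first two steps, we show that $F_N(t,\mu_0,0)\to u(t,\mu_0)$ for all $t\geq0$ and $\mu_0\in\M_+$. In the last two, we identify $\nu_t$.

\step{1: upper bound}
For $\epsilon>0$, monotonicity in $\theta$ and Ces\`aro's lemma give
\[
\limsup_NF_N(t,\mu_0,0)\leq\limsup_N\frac1\epsilon\int_0^\epsilon A_N(t,\mu_0,\theta)\ud\theta.
\]
We apply Lemma~\ref{l.cavity} along a subsequence that attains the right side. This bounds it by $C\epsilon$ plus the supremum of $\Par_{t,\mu_0}$ over the solutions of \eqref{e.seeded} with $\theta\leq\epsilon$. By compactness, the upper limit of this bound as $\epsilon\to0$ is at most $u(t,\mu_0)$.

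\step{2: lower bound}
Consider the compact set
\[
\mathcal Q:=\big\{(s,\mu_0+(t-s)\zeta)\mid s\in[0,t],\ \zeta\in\M\big\}.
\]
Let $F$ be a uniform subsequential limit of $F_N$ on $\mathcal Q\times[0,1]$, and let $F^\epsilon$ be its average over $\theta\in[0,\epsilon]$. The function $u-F^\epsilon-\epsilon s$ attains its maximum on $\mathcal Q$ at some $(s,\mu)$. We claim that $s=0$. Since $u(0,\mu)=\psi(\mu)\leq F^\epsilon(0,\mu)$, the claim gives $u(t,\mu_0)\leq F^\epsilon(t,\mu_0)+\epsilon t$. Letting $\epsilon\to0$ then proves the lower bound.

Suppose that $s>0$. We extract a further subsequence that defines $R_\theta$ at $(s,\mu)$, and let $\bar R$ be the average of $R_\theta$ over $[0,\epsilon]$. Among the fixed points attaining $u(s,\mu)$, let $\nu$ minimize $\var$. We move in the direction $\zeta:=(\bar R+\nu)/2$. This is the secant direction of the usual comparison argument, which is also used for spin glasses in \cite{CCM}. By \eqref{e.dF}, Lemma~\ref{l.RS} and dominated convergence, as $r\downarrow0$,
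\[
F^\epsilon(s-r,\mu+r\zeta)-F^\epsilon(s,\mu)=rB(\bar R,\zeta)-\frac r{2\epsilon}\int_0^\epsilon B(R_\theta,R_\theta)\ud\theta+o(r).
\]
The measures $R_\theta$ are totally ordered, so $B(R_\theta-R_{\theta'},R_\theta-R_{\theta'})\geq0$ by Lemma~\ref{l.order}. Integrating over $\theta$ and $\theta'$, we see that the average of $B(R_\theta,R_\theta)$ is at least $B(\bar R,\bar R)$. Hence
\begin{equation}\label{e.super}
F^\epsilon(s-r,\mu+r\zeta)\leq F^\epsilon(s,\mu)+\frac r2B(\bar R,\nu)+o(r).
\end{equation}

On the other hand, $\nu$ is a fixed point at $(s-r,\mu+r\nu)$, where its value is $u(s,\mu)+\frac r2B(\nu,\nu)$. We remove $r\nu/2$ using Lemma~\ref{l.order}. This gives a fixed point $\nu^r\preceq\nu$ at $(s-r,\mu+r\nu/2)$ with value at least $u(s,\mu)$. Every limit point of $\nu^r$ as $r\to0$ attains $u(s,\mu)$ and lies below $\nu$. By the choice of $\nu$, we thus have $\nu^r\to\nu$. Adding $r\bar R/2$ and using Lemma~\ref{l.order} again, we obtain
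\begin{equation}\label{e.sub}
u(s-r,\mu+r\zeta)\geq u(s,\mu)+\frac r2B(\bar R,\nu)-o(r).
\end{equation}
By \eqref{e.super} and \eqref{e.sub}, moving to $(s-r,\mu+r\zeta)\in\mathcal Q$ increases $u-F^\epsilon-\epsilon s$ by at least $\epsilon r-o(r)$. This contradicts maximality.

\step{3: the limit law of the posterior}
For $\zeta\in\M$, let $d(\zeta)$ be the right derivative at zero of the convex function $r\mapsto u(t,r\zeta)$. Let $\theta>0$, and let $R$ be a limit point of $R_N(t,0,\theta)$. For every $r>0$,
\[
d(\zeta)\leq B(R,\zeta)\leq\frac{u(t,r\zeta)-u(t,0)+\theta\log q}r.
\]
The first inequality follows from \eqref{e.dF}, because fields of small intensity can be simulated from the revealed labels. The second follows from the convexity of $F_N$ in the direction $\zeta$. Every limit point of these measures as $\theta\to0$ therefore satisfies $B(\cdot,\zeta)=d(\zeta)$ for all $\zeta$. There is thus only one such limit point, which we call $\nu_t$. It is a fixed point by \eqref{e.seeded}. It is symmetric and non-decreasing in $t$, because $R_N$ is.

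By Lemma~\ref{l.order}, every fixed point $\nu$ attaining $u(t,0)$ satisfies
\begin{equation}\label{e.dominant}
B(\nu,\zeta)\leq d(\zeta)=B(\nu_t,\zeta)\qquad\text{for all }\zeta\in\M.
\end{equation}
Take $\zeta^*:=\sum_{k\geq1}2^{-k}\zeta_k$, with $(\zeta_k)$ dense in $\M$. Let $\nu$ be a limit point, as $r\downarrow0$, of fixed points attaining $u(t,r\zeta^*)$. Then $\nu$ attains $u(t,0)$, and Lemma~\ref{l.order} with the minus sign gives $B(\nu,\zeta^*)\geq d(\zeta^*)$. Equality thus holds in \eqref{e.dominant} for every $\zeta_k$. It follows that $\nu_t=\nu$ is a maximizer. By continuity, $\nu_{t+}\succeq\nu_t$ is a maximizer too, so \eqref{e.dominant} gives $\nu_{t+}=\nu_t$.

For every $s\geq0$, the measure $\Gamma_s(\nu_t)$ is comparable with $\nu_t$. Lemma~\ref{l.order} therefore gives $f(s)\geq\Par_{s,0}(\nu_t)$, with equality at $s=t$. By \eqref{e.dpsi}, we get $f'(t)=\frac12B(\nu_t,\nu_t)$ at every $t>0$ where $f$ is differentiable. Since $f$ is Lipschitz, this proves \eqref{e.fprime}.

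\step{4: the bound on $t_c$}
Suppose that $\nu_t=\delta$. For regular $\theta$, set $K:=K_{R_\theta,\delta}$, which tends to $\delta$ as $\theta\to0$. For small $\theta$, let $\phi$ be the convex eigenfunction of $T_K$. By \eqref{e.seeded}, the measure $R_\theta$ charges every vertex of $S$, and $R_\theta\succeq\Gamma_t(R_\theta)$. Hence $(R_\theta-\delta)(\phi)>0$, and \eqref{e.secant} gives
\[
(R_\theta-\delta)(\phi)\geq t\Lambda(K)\,(R_\theta-\delta)(\phi).
\]
Thus $t\Lambda(K)\leq1$. Letting $\theta\to0$ yields $t\lambda^2\leq1$, which completes the proof.
\end{proof}

\end{document}
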